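\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{de}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\pv}{\mathrm{p.v.}\!}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

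\begin{document}
\title[An AR(1) model with unknown long memory noise]{Optimal estimation for an AR(1) model driven by an unknown long memory Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the coefficient $\theta$ of a first order autoregression whose stationary Gaussian noise has an unknown covariance. We assume only that the covariance is completely monotone at positive lags, as it is for long memory fractional Gaussian noise and fractional ARIMA$(0,d,0)$ noise. We characterize when $\theta$ is identifiable. We construct an estimator that is then strongly consistent, and a confidence interval that is valid in finite samples for every such noise. Under a regularity condition, the local minimax rate is $n^{-(2/\pi)\arctan\sqrt{|\theta|}}$ for $\theta<0$ and $1/\log n$ for $\theta>0$. In the second case the shortest possible confidence interval has asymptotic length $2\pi^2\sqrt\theta(1-\theta)/\log n$, independently of the noise. One procedure attains both rates and this constant. Without the regularity condition, it is still optimal whenever $\theta$ is identifiable, up to a power of $\log n$ in the sample size.
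\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the model
\begin{equation}\label{model}
X_t=\theta X_{t-1}+\xi_t,\qquad X_0=0,\qquad |\theta|<1,
\end{equation}
where $(\xi_t,t\in\Z)$ is a centered stationary Gaussian sequence with covariance $\rho(k)=\E(\xi_0\xi_k)$. When $\rho$ is known, $\theta$ can be estimated at the rate $n^{-1/2}$. The maximum likelihood estimator is treated in \cite{BCK,Soltane}. Chen, Tian and Li \cite{CTL} introduced a second moment estimator for long memory noise with $\rho(k)=L(k)|k|^{2H-2}$ and $L$ slowly varying. They proved its strong consistency and, for $H<3/4$, its asymptotic normality; see \cite{Lu} for a non-zero mean. Likelihood theory also applies when $\rho$ is known up to finitely many parameters \cite{Dahlhaus,TYZ}. Voutilainen, Viitasaari and Ilmonen \cite{VVI} showed that it usually suffices to know one or two values of $\rho$ exactly.

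All these methods need quantitative knowledge of a noise that is never observed. For instance, the estimator of \cite{CTL} inverts the function $\theta\mapsto\sum_{i,j\ge0}\theta^{i+j}\rho(i-j)$. The form of the tail of $\rho$ cannot replace this knowledge. Indeed, let
\[
Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}
\]
be the stationary solution, so that $X_t=Y_t-\theta^tY_0$. For every $\vt\in(-1,1)$, the process $Y$ is also an autoregression with coefficient $\vt$ and noise $Y_t-\vt Y_{t-1}$. The covariance of that noise is again asymptotic to a multiple of $L(k)|k|^{2H-2}$.

In this paper we show that a qualitative property of the standard long memory noises identifies $\theta$, and we determine how accurately it does so.

\begin{hypo}\label{H1}
We have $\rho(0)>0$, and there is a finite positive measure $F$ on $[0,1)$ such that
\begin{equation}\label{cm}
\rho(k)=\int a^{k-1}F(\dd a),\qquad k\ge1.
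\end{equation}
\end{hypo}

By Hausdorff's theorem, \eqref{cm} says that $\rho(1),\rho(2),\dots$ is a completely monotone sequence tending to zero. Nothing else is supposed known: neither the variance, nor $H$, nor $L$, nor even whether the memory is long. We normalize spectral densities by $\rho(k)=\frac1\pi\int_0^\pi h(\lambda)\cos k\lambda\,\dd\lambda$. Then $h(\lambda)=G(e^{i\lambda})$, where
\[
G(\zeta)=\rho(0)+\int\Big(\frac{\zeta}{1-a\zeta}+\frac1{\zeta-a}\Big)F(\dd a).
\]
Put $\K=\{-1\}\cup[0,1]$ and
\[
g_a(\lambda)=\frac{2\sin^2\lambda}{|1-ae^{i\lambda}|^2},\qquad g_\mu=\int_\K g_a\,\mu(\dd a).
\]
By Lemma \ref{repr} below, the differenced noise $\xi_t-\xi_{t-1}$ has spectral density $g=g_\mu$, where
\begin{equation}\label{mu}
\mu(\{-1\})=2h(\pi),\qquad \mu(\dd a)=2\,\frac{1-a}{1+a}\,F(\dd a)\ \text{ on }[0,1].
\end{equation}

We estimate $\theta$ by asking that the differenced residuals have a spectral density of this form. Let $n\ge3$ and $N=n-1$. For $\vt\in[-1,1]$ put $\eta_t(\vt)=X_t-X_{t-1}-\vt(X_{t-1}-X_{t-2})$ and
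\[
I_\vt(\lambda)=\frac1N\Big|\sum_{t=2}^n\eta_t(\vt)e^{it\lambda}\Big|^2,\qquad
V(\vt)=\frac1N\sum_{t=2}^n\eta_t(\vt)^2 .
\]
We use a Cram\'er--von Mises norm with an oscillating factor:
\begin{equation}\label{norm}
\norm{f}_n^2=\frac1\pi\int_0^\pi\Big|\frac1\pi\int_\lambda^\pi f(y)e^{i\Omega s(y)}\dd y\Big|^2\dd\lambda,
\qquad s(\lambda)=\log\cot\frac\lambda4,\qquad \Omega=\frac{\log n}{\pi}.
\end{equation}
Define
\[
D_n(\vt)=\min\big\{\norm{I_\vt/V(\vt)-g_{\mu'}}_n:\ \mu'\text{ a probability measure on }\K\big\}.
\]
Almost surely $V$ has no zero, so $D_n$ is continuous. Our estimator $\hat\theta_n$ is its smallest minimizer on $[-1,1]$. For a fixed $\alpha\in(0,\frac12)$ put
\[
\CC_n=\Big\{\vt\in[-1,1]:\ D_n(\vt)\le D_n(\hat\theta_n)+\sqrt{28/(\alpha N)}\Big\}.
\]
Our confidence interval has the endpoints $\underline\theta_n=\min\CC_n$ and $\overline\theta_n=\max\CC_n$.

Call $\vt\in(-1,1)$ \emph{compatible} with $(\theta,\rho)$ if the noise $Y_t-\vt Y_{t-1}$ satisfies Hypothesis \ref{H1}. Call $\theta$ \emph{identifiable} if it is the only compatible value.

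\begin{thm}\label{ident}
Under Hypothesis \ref{H1}, a value $\vt\ne\theta$ is compatible if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] $F$ has no mass strictly between $\theta$ and $\vt$;
\item[(b)] $\int|a-\theta|^{-1}F(\dd a)<\infty$;
\item[(c)] $(\vt-\theta)G(\theta)\le0$, with equality if $\theta<0$.
\end{itemize}
In particular, $\theta<0$ is identifiable if and only if $G(\theta)\neq0$, and $\theta>0$ is identifiable whenever it is an interior point of the support of $F$.
\end{thm}

\begin{thm}\label{consist}
Assume Hypothesis \ref{H1}.
\begin{itemize}
\item[(i)] $\PP(\theta\in\CC_n)\ge1-\alpha$ for every $n\ge3$.
\item[(ii)] If $\theta$ is identifiable, then $\hat\theta_n$, $\underline\theta_n$ and $\overline\theta_n$ converge to $\theta$ almost surely.
\item[(iii)] If $\vt\ne\theta$ is compatible and $\rho'$ is the covariance of $Y_t-\vt Y_{t-1}$, then no estimator is consistent in the model \eqref{model} at both $(\theta,\rho)$ and $(\vt,\rho')$.
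\end{itemize}
\end{thm}

Explicit rates require a condition on the true noise. The procedure makes no use of it.

\begin{hypo}\label{H2}
We have $\theta\ne0$, and $F(\dd a)\ge c\,a^\ell(1-a)^\ell\,\dd a$ for some $c>0$ and some integer $\ell\ge0$. If $\theta>0$, then $F$ has a Lipschitz density near $\theta$. If $\theta<0$, then $G(\theta)\ne0$.
\end{hypo}

The last requirement excludes at most one value of $\theta$, since $G$ is strictly decreasing on $(-1,0)$ when $F\neq0$. Let $\UU_\eps$ be the set of pairs $(\theta^*,\rho^*)$ with $|\theta^*-\theta|\le\eps$ whose measure \eqref{mu} satisfies $(1-\eps)\mu\le\mu^*\le(1+\eps)\mu$. Put
\[
r_n(\theta)=\begin{cases}n^{-\frac2\pi\arctan\sqrt{|\theta|}},&-1<\theta<0,\\ 1/\log n,&0<\theta<1.\end{cases}
\]

\begin{thm}\label{minimax}
Assume Hypotheses \ref{H1} and \ref{H2}. For every sufficiently small $\eps>0$ there are $c,C>0$ such that, for all large $n$,
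\[
c\le\inf_{\tilde\theta_n}\,\sup_{\UU_\eps}\frac{\E_{\theta^*,\rho^*}|\tilde\theta_n-\theta^*|}{r_n(\theta^*)}
\le\sup_{\UU_\eps}\frac{\E_{\theta^*,\rho^*}\max_{\vt\in\CC_n}|\vt-\theta^*|}{r_n(\theta^*)}\le C,
\]
where the infimum is over all estimators. In particular $\hat\theta_n$ attains the minimax rate.
\end{thm}

For positive $\theta$, the case considered in \cite{CTL}, we find the exact constant. A sequence of intervals $\JJ_n=\JJ_n(X_1,\dots,X_n)$ is called \emph{honest} if $\liminf_n\inf\PP_{\theta,\rho}(\theta\in\JJ_n)\ge1-\alpha$. Here the infimum is over all $|\theta|<1$ and all noises satisfying Hypothesis \ref{H1}. Our interval is honest by Theorem \ref{consist}(i).

\begin{thm}\label{sharp}
Assume Hypotheses \ref{H1} and \ref{H2} with $\theta>0$. Put
\[
\Lambda=2\pi^2\sqrt\theta\,(1-\theta),\qquad d=\frac1\pi\arg G(\theta-i0)\in(0,1).
\]
\begin{itemize}
\item[(i)] Almost surely,
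\[
\limsup_{n\to\infty}\,(\overline\theta_n-\theta)\log n\le d\Lambda,\qquad
\limsup_{n\to\infty}\,(\theta-\underline\theta_n)\log n\le(1-d)\Lambda .
\]
\item[(ii)] For every honest sequence $\JJ_n$ and every $b\in(0,1)$,
\[
\liminf_{n\to\infty}\PP\Big(\JJ_n\supset\Big[\theta-\frac{b(1-d)\Lambda}{\log n},\ \theta+\frac{b\,d\Lambda}{\log n}\Big]\Big)\ge1-2\alpha .
\]
\end{itemize}
\end{thm}

Thus the optimal length is $\Lambda/\log n$. The noise determines only the position of $\theta$ inside the optimal interval. The last theorem needs no regularity. At every identifiable pair, it compares our interval with any honest interval computed from a slightly shorter sample.

\begin{thm}\label{every}
Assume Hypothesis \ref{H1} and let $\theta$ be identifiable. Put $n'=\lfloor n/\log^{10}n\rfloor$. There are deterministic numbers $\delta_n^\pm\ge0$, tending to zero, such that
\[
\PP\big(\CC_n\subset[\theta-\delta_n^-,\theta+\delta_n^+]\big)\to1,
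\]
while for every honest sequence $\JJ_n$ and every $b\in(0,1)$,
\[
\liminf_{n\to\infty}\PP\big(\JJ_{n'}\supset[\theta-b\delta_n^-,\theta+b\delta_n^+]\big)\ge1-2\alpha .
\]
\end{thm}

\begin{rem}
The proof of Theorem \ref{sharp}(i) is unchanged if $\alpha=1/\log n$. With this choice, part (ii) applies at every fixed level, so $(\overline\theta_n-\underline\theta_n)\log n\to\Lambda$ in probability. For $\theta=\frac12$ and $n=10^6$ the leading term $\Lambda/\log n$ is still about $0.5$. The $n^{-1/2}$ accuracy of the earlier results therefore depends essentially on the specification of the noise.
\end{rem}

\begin{rem}
For $\theta<0$, the exponent in $r_n(\theta)$ is one half of the harmonic measure of the unit circle, seen from $\theta$ in the disk slit along $[0,1)$. For example $r_n(-\frac13)=n^{-1/3}$. We do not determine the best constant in this case. The point $\theta=0$ is covered only by Theorems \ref{ident}, \ref{consist} and \ref{every}.
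\end{rem}

The following noises satisfy Hypothesis \ref{H1}. They satisfy Hypothesis \ref{H2} for all $\theta>0$, and for all $\theta<0$ with at most one exception.

\begin{ex}
Fractional Gaussian noise with $H\in(\frac12,1)$ has $\rho(k)=H(2H-1)\int_0^1\!\int_0^1|k+y-y'|^{2H-2}\dd y\,\dd y'$. Writing the power as a Laplace transform gives \eqref{cm} with
\[
F(\dd a)=\frac{H(2H-1)}{\Gamma(2-2H)}\,\frac{(1-a)^2}{a\,(\log(1/a))^{1+2H}}\,\dd a .
\]
\end{ex}

\begin{ex}
For fractional ARIMA$(0,d,0)$ noise with $0<d<\frac12$,
\[
G(\zeta)=(2-\zeta-\zeta^{-1})^{-d},\qquad F(\dd a)=\frac{\sin\pi d}{\pi}\,a^d(1-a)^{-2d}\dd a .
\]
There is no exceptional negative $\theta$, and the number $d$ of Theorem \ref{sharp} is the memory parameter.
\end{ex}

\begin{ex}
Let $H\in(\frac12,1)$ and let $L$ be smooth, positive and slowly varying on $[1,\infty)$. Take $F(\dd a)=(1-a)^{1-2H}L(\frac1{1-a})\,\dd a/\Gamma(2-2H)$ and any $\rho(0)\ge2F([0,1))$. Then $\rho(k)\sim L(k)k^{2H-2}$ by Karamata's theorem. Hence every tail behavior allowed in \cite{CTL} occurs in our class.
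\end{ex}

Completely monotone covariances entered the study of long memory through Granger's aggregation scheme \cite{Granger}. They have been estimated, for a directly observed series, in \cite{LOPV,BS}. We know of no earlier use of them to identify the coefficient in \eqref{model}. Several tools below are borrowed. Differencing to shorten the memory is standard; see \cite{EV}. Inverting a goodness-of-fit statistic to bound a functional follows \cite{Donoho}, and judging honest intervals at each individual parameter follows \cite{CLX}. Power laws with harmonic measure exponents are known for deterministic analytic continuation; the closest results are \cite{GH,BG}. Theorem \ref{sharp} pairs Fej\'er kernels with nearly discrete measures, in the spirit of the Chebyshev--Markov theory of moments \cite{KS}.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change at each occurrence.

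\section{Preliminary}

We first describe the admissible spectral densities.

\begin{lem}\label{repr}
A non-zero stationary sequence satisfies Hypothesis \ref{H1} if and only if it has a spectral density $h$ with $4\sin^2(\lambda/2)h=g_\mu$ for a finite positive measure $\mu$ on $\K$. In that case \eqref{mu} holds. For $a\in\K$, the function $g_a$ has mean one and satisfies $0\le g_a\le2$. Its $k$-th Fourier coefficient is at most $1/|k|$ in modulus for $k\ne0$.
\end{lem}

\begin{proof}
For $0\le a<1$ put
\[
h_a(\lambda)=\frac2{1+a}+2\sum_{k\ge1}a^{k-1}\cos k\lambda=\frac{4(1-a)\cos^2(\lambda/2)}{(1+a)|1-ae^{i\lambda}|^2}.
\]
Then $4\sin^2(\lambda/2)h_a=2\frac{1-a}{1+a}g_a$, and $4\sin^2(\lambda/2)=2g_{-1}$. If \eqref{cm} holds, the spectral density is $h=h_*+\int h_aF(\dd a)$ for a real constant $h_*$. It is continuous at $\pi$, so $h_*=h(\pi)\ge0$. This gives \eqref{mu}. Conversely, suppose that $h=g_\mu/(4\sin^2(\lambda/2))$ is integrable. Then $\mu(\{1\})=0$, and the measure $F$ defined by \eqref{mu} is finite by Tonelli's theorem. Thus \eqref{cm} holds.

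Next, $g_a\le2$ because $|1-ae^{i\lambda}|^2=(a-\cos\lambda)^2+\sin^2\lambda$. The Fourier coefficients of $g_a$ are $1$, $a/2$ and $-a^{k-2}(1-a^2)/2$ for $k=0$, $k=1$ and $k\ge2$ respectively. Finally, for $0\le a\le1$ and $k\ge2$ we have $a^{k-2}(1-a^2)/2\le\int_a^1y^{k-1}\dd y\le1/k$.
\end{proof}

The following coordinates are used in the rest of the paper. With $s=s(\lambda)$ as in \eqref{norm}, put
\[
z=\cot^2\frac\lambda2=\sinh^2s,\qquad\text{and note that}\quad\frac{\dd s}{\dd\lambda}=-\frac12\cosh s.
\]
Write $a\in[-1,1)$ as $a=\tanh^2(x/2)$ with $x\in i(0,\pi/2]\cup[0,\infty)$, and put
\[
u=\cosh^2x=\Big(\frac{1+a}{1-a}\Big)^2 .
\]
Then $u$ increases with $a$, and $\K\setminus\{1\}$ corresponds to $U=\{i\pi/2\}\cup[0,\infty)$. Let $\tau$ and $p$ be the values of $x$ and $u$ at $a=\theta$, and let $\sigma=\im\tau<\pi/2$. If $\theta<0$, then $\sigma=2\arctan\sqrt{|\theta|}$ and $r_n(\theta)=e^{-\Omega\sigma}$.

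We have $g_a=8(1-a)^{-2}z/((1+z)(z+u))$. Let $\nu$ be the image on $U$ of $8(1-a)^{-2}\mu(\dd a)$. Then
\begin{equation}\label{S}
g=\frac{z}{1+z}S_\nu(z),\qquad h=\frac z4S_\nu(z),\qquad\text{where}\quad S_\nu(z)=\int\frac{\nu(\dd x)}{z+u}.
\end{equation}
The noises satisfying Hypothesis \ref{H1} correspond exactly to the non-zero positive measures $\nu$ on $U$ with $\int(1+u)^{-1/2}\dd\nu<\infty$. We call these \emph{noise measures}, and write $S=S_\nu$ for the true one. The second formula in \eqref{S} extends to
\begin{equation}\label{GS}
G(\zeta)=\tfrac14zS(z),\qquad z=-(1+\zeta)^2/(1-\zeta)^2 .
\end{equation}
The sequence $Y_t-\vt Y_{t-1}$ has spectral density $hq_\vt$, where
\begin{equation}\label{q}
q_\vt=\frac{|1-\vt e^{i\lambda}|^2}{|1-\theta e^{i\lambda}|^2}=c_0+\frac{c_1}{z+p},\qquad
c_0=\frac{(1-\vt)^2}{(1-\theta)^2},\qquad c_1=\frac{4(\vt-\theta)(1-\theta\vt)}{(1-\theta)^4}.
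\end{equation}
If $\vt<1$, then $p+c_1/c_0$ is the value of $u$ at $a=\vt$. If $\theta>0$, then
\begin{equation}\label{c1}
c_1\sim\frac{\sinh2\tau}{\sqrt\theta(1-\theta)}\,(\vt-\theta)\qquad\text{as }\vt\to\theta .
\end{equation}

The next lemma contains all the probability needed for the upper bounds.

\begin{lem}\label{period}
Consider a centered stationary Gaussian sequence with spectral density $f\le2b$ and covariances $|\gamma(k)|\le b/|k|$ for $k\ne0$. Let $I$ be the periodogram of $N$ consecutive values, and put $Z=\norm{I-f}_n+|\frac1\pi\int_0^\pi(I-f)|$. Then $\E Z^2\le28b^2/N$, and $\norm{Z}_{L^r}\le C_rbN^{-1/2}$ for every $r\ge2$.
\end{lem}

\begin{proof}
Let $\psi$ be real and bounded, and put $\norm{\psi}^2=\frac1\pi\int_0^\pi|\psi|^2$. Let $\Gamma_\psi$ and $\Gamma_f$ be the $N\times N$ Toeplitz matrices of the even extensions of $\psi$ and $f$. The operator norm of $\Gamma_f$ is at most $2b$, and $\operatorname{tr}\Gamma_\psi^2\le N\norm{\psi}^2$. Hence
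\[
\operatorname{Var}\Big(\frac1\pi\int_0^\pi\psi I\Big)=\frac2{N^2}\operatorname{tr}(\Gamma_\psi\Gamma_f)^2\le\frac{8b^2}N\norm{\psi}^2 .
\]
Moreover $\norm{\E I-f}^2=\sum_k\min(|k|/N,1)^2\gamma(k)^2\le4b^2/N$. Therefore $\E|\frac1\pi\int\psi(I-f)|^2\le12b^2\norm{\psi}^2/N$, and this extends to complex $\psi$. Take $\psi=e^{i\Omega s}\mathbf 1_{(\lambda,\pi)}$ and average over $\lambda$ to get $\E\norm{I-f}_n^2\le6b^2/N$. For $\psi=1$ there is no bias, and the bound is $8b^2/N$. The first claim follows since $(\sqrt6+\sqrt8)^2<28$.

For polynomials of degree two in Gaussian variables, the $L^r$ norm is at most $C_r$ times the $L^2$ norm \cite[Section 2.8]{NP}. Together with Minkowski's integral inequality, this gives the second claim.
\end{proof}

We now show how to read integrals against $\nu$ from the spectral density.

\begin{de}
Let $\Sigma=\{|\im x|\le\pi/2\}$. A \emph{test function} is an even function $\varphi$, holomorphic near $\Sigma$ and real on $\R$, such that $\varphi(i\pi/2)=0$ and
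\[
[\varphi]=\sup_\Sigma e^{4|x|}\big(|\varphi|+|\varphi'|+|\varphi''|\big)<\infty .
\]
For such a function put
\[
\Psi_\varphi(s)=-\frac{\cosh^4s}{\sinh s}\im\varphi\Big(s+\frac{i\pi}2\Big),\qquad
L_\varphi(f)=\frac1\pi\int_0^\pi f(\lambda)\Psi_\varphi(s(\lambda))\,\dd\lambda .
\]
\end{de}

\begin{lem}\label{inv}
Let $\varphi$ be a test function, $\vt\in[-1,1]$, and $\mu'$ a finite positive measure on $\K$. Let $\nu'$ be the image on $U$ of $8(1-a)^{-2}\mathbf 1_{\{a<1\}}\mu'(\dd a)$. Then $|L_\varphi(f)|\le C\Omega[\varphi]\norm{f}_n$ for every integrable $f$, and
\begin{equation}\label{T}
L_\varphi(gq_\vt-g_{\mu'})=T(\varphi):=c_0A(\varphi)+c_1B(\varphi)-\int\varphi\,\dd\nu',
\end{equation}
where
\[
A(\varphi)=\int\varphi\,\dd\nu,\qquad B(\varphi)=\int\frac{\varphi(x)-\varphi(\tau)}{p-u}\,\nu(\dd x).
\]
The quotient is defined by continuity at $x=\tau$.
\end{lem}

\begin{proof}
If $\psi\in C^1(0,\pi]$ and $\psi(0+)=0$, integration by parts gives
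\begin{equation}\label{parts}
\Big|\frac1\pi\int_0^\pi f\psi\,e^{i\Omega s}\dd\lambda\Big|\le\pi\sup\Big|\frac{\dd\psi}{\dd\lambda}\Big|\,\norm{f}_n .
\end{equation}
Since $|\Psi_\varphi|+|\Psi_\varphi'|\le C[\varphi]e^{-s}$, the choice $\psi=\Psi_\varphi e^{-i\Omega s}$ proves the inequality.

We claim that for $x\in i(0,\pi/2]\cup[0,\infty)$,
\begin{equation}\label{cauchy}
L_\varphi\Big(\frac{z}{(1+z)(z+u)}\Big)=-\frac1\pi\int_0^\infty\frac{\sinh2s}{\sinh^2s+u}\im\varphi\Big(s+\frac{i\pi}2\Big)\dd s=\varphi(x).
\end{equation}
The first equality is a change of variable. For the second, let $x\ne i\pi/2$ and integrate $\varphi(y)\sinh2y/(\cosh^2y-u)$ along the boundary of $\Sigma$. The residues add up to $2\varphi(x)$, and the boundary integral is $-4i$ times the integral displayed in \eqref{cauchy}. The case $x=i\pi/2$ follows by dominated convergence.

In the same way, $L_\varphi(g_1)=\lim_{x\to\infty}8\cosh^4(x/2)\varphi(x)=0$. Now \eqref{T} follows from \eqref{S}, \eqref{q}, \eqref{cauchy} and
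\begin{equation}\label{pf}
\frac1{(z+u)(z+p)}=\frac1{p-u}\Big(\frac1{z+u}-\frac1{z+p}\Big).\qedhere
\end{equation}
\end{proof}

\section{Proofs of the Identifiability, the Strong Consistency and the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{ident}]
Let $p'\ne p$ be the value of $u$ at $a=\vt$. By \eqref{S} and \eqref{q}, $\vt$ is compatible if and only if $(z+p')S(z)=(z+p)S_{\nu'}(z)$ for some noise measure $\nu'$.

Suppose that this holds. The Stieltjes inversion formula gives $(p'-u)\nu=(p-u)\nu'$. The two factors have opposite signs between $p$ and $p'$, which gives (a). The same identity shows that $\nu$ has no atom at $u=p$ and that $\nu/|p-u|$ is finite near $u=p$, which gives (b).

Now assume (a) and (b). Then
\[
\frac{z+p'}{z+p}\,S(z)=\int\frac{p'-u}{p-u}\,\frac{\dd\nu}{z+u}+\frac{(p'-p)S(-p)}{z+p},
\]
and the measure in the first term is positive. By uniqueness of the representation, $\vt$ is compatible exactly when the mass $(p'-p)S(-p)$ at $\tau$ is non-negative, and is zero if $\tau\notin U$. Since $G(\theta)=-pS(-p)/4$, this is (c).
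\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}(i)]
By scale invariance we may assume that $\mu(\K)=1$. We have $\norm{f}_n\le\frac1\pi\int_0^\pi|f|$ and $\frac1\pi\int_0^\pi I_\theta=V(\theta)$. Hence
\begin{equation}\label{Dn}
D_n(\theta)\le\norm{I_\theta/V(\theta)-g}_n\le|V(\theta)-1|+\norm{I_\theta-g}_n .
\end{equation}
Since $\eta_t(\theta)=\xi_t-\xi_{t-1}$, Lemmas \ref{repr} and \ref{period} with $b=1$ give $\E D_n(\theta)^2\le28/N$. The claim follows from Chebyshev's inequality.
\end{proof}

\begin{lem}\label{approx}
There are a constant $M$ and random variables $Z_n$, with $\norm{Z_n}_{L^r}\le C_rn^{-1/2}$ for all $r\ge2$, that have the following property. For every $\vt\in\CC_n$ there is a positive measure $\mu'$ on $\K$ with
\[
\mu'(\K)\le M+Z_n,\qquad\norm{gq_\vt-g_{\mu'}}_n\le Z_n .
\]
For small $\eps$, the constants are uniform when the true pair ranges over $\UU_\eps$. Moreover, $Z_n=O(n^{-1/2+\delta})$ almost surely for every $\delta>0$.
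\end{lem}

\begin{proof}
Again let $\mu(\K)=1$. Put $M=\sup_{|\vt|\le1}\frac1\pi\int_0^\pi gq_\vt$ and
\[
Z_n'=\sup_{|\vt|\le1}\Big(\norm{I_\vt-gq_\vt}_n+\Big|\frac1\pi\int_0^\pi(I_\vt-gq_\vt)\Big|\Big).
\]
We claim that $\norm{Z_n'}_{L^r}\le C_rn^{-1/2}$. As $I_\vt-gq_\vt$ is a quadratic polynomial in $\vt$, it suffices to treat $\vt=-1,0,1$.

Define $\tilde\eta_t$ and $\tilde I$ as $\eta_t(\vt)$ and $I_\vt$, with $Y$ in place of $X$. The sequence $\tilde\eta$ is stationary with spectral density $gq_\vt$. The Fourier coefficients of $q_\vt$ decay geometrically, so Lemma \ref{period} applies to $\tilde\eta$ with $b=C$. Furthermore $\sum_t(\eta_t-\tilde\eta_t)^2\le CY_0^2$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\frac1\pi\int_0^\pi|I_\vt-\tilde I|\le\frac CN\Big(|Y_0|\Big(\sum_t\tilde\eta_t^2\Big)^{1/2}+Y_0^2\Big),
\]
which is $O(n^{-1/2})$ in $L^r$. This proves the claim.

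If $\vt\in\CC_n$, then $D_n(\vt)\le Z_n'+\sqrt{28/(\alpha N)}$ by \eqref{Dn}. Let $\mu'$ be $V(\vt)$ times a minimizing measure in $D_n(\vt)$, and take
\[
Z_n=Z_n'+(M+Z_n')\big(Z_n'+\sqrt{28/(\alpha N)}\big).
\]
All the bounds used are uniform over $\UU_\eps$. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{lem}\label{compact}
Let $\theta$ be identifiable. Suppose that $\vt_n\in[-1,1]$, that the positive measures $\mu_n$ on $\K$ have bounded mass, and that $\Omega\norm{gq_{\vt_n}-g_{\mu_n}}_n\to0$. Then $\vt_n\to\theta$.
\end{lem}

\begin{proof}
Pass to a subsequence along which $\vt_n\to\vt$ and $\mu_n\to\mu'$ weakly. By \eqref{parts}, $gq_{\vt_n}-g_{\mu_n}$ tends to zero as a distribution on $(0,\pi)$. Hence $gq_\vt=g_{\mu'}$, and so $g(1+q_\vt)=g_{\mu+\mu'}$. Suppose that $\vt\ne\theta$. By \eqref{q}, $1+q_\vt$ is a positive multiple of $q_{\vt'}$ for some $\vt'$ strictly between $\theta$ and $\vt$. Lemma \ref{repr} shows that $\vt'$ is compatible, a contradiction.
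\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}(ii)]
Apply Lemmas \ref{approx} and \ref{compact} to $\underline\theta_n$ and $\overline\theta_n$. The estimator lies between them.
\end{proof}

Now let $\theta>0$ and assume Hypothesis \ref{H2}. Near $\tau$, the measure $\nu$ has a positive Lipschitz density $m(x)$. Put
\[
J=\frac{\pi m(\tau)}{\sinh2\tau},\qquad R=\pv\int\frac{\dd\nu}{u-p}.
\]
Plemelj's formula gives $S(-p+i0)=R-iJ$. By \eqref{GS}, $G(\theta-i0)=\frac p4(-R+iJ)$. Hence $d\in(0,1)$ and
\begin{equation}\label{RJ}
R=-J\cot\pi d .
\end{equation}
For $\beta\ne0$ and $W\ge1$, define a shifted Fej\'er kernel and a localized version of it by
\[
k_\beta(y)=\frac{1-\cos(y-\beta)}{(y-\beta)^2}=\int_0^1(1-v)\cos(v(y-\beta))\,\dd v,
\qquad \psi(x)=Wk_\beta(W(x-\tau))\,w(x),
\]
where $w(x)=e^{\tau^2-x^2}\cosh x/\cosh\tau$.

\begin{lem}\label{fejer}
The function $\varphi(x)=\psi(x)+\psi(-x)$ is a test function. It is non-negative on $U$, and $[\varphi]\le CW^3e^{\pi W/2}$. If $\beta\in\{2\pi d,\ 2\pi d-2\pi,\ 2\pi,\ -2\pi\}$, then as $W\to\infty$,
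\[
A(\varphi)=J\sinh2\tau+o(1),\qquad B(\varphi)=-JW/\beta+O(1).
\]
For fixed $\nu$ and $\beta=\pm2\pi$, these estimates are locally uniform in $\tau$.
\end{lem}

\begin{proof}
All derivatives of $k_\beta$ are bounded by $e^{|\im y|}$, which gives the bound on $[\varphi]$. On $\R$ we have $|k_\beta|+|k_\beta'|\le C/(1+y^2)$. Thus, for $x\ge0$, the function $\psi(-x)$ is $O(1/W)$ with Gaussian decay, and its derivative is $O(1)$. It contributes $o(1)$ to $A$ and $O(1)$ to $B$.

The integral formula for $k_\beta$ gives
\[
\int_\R k_\beta(y)\,\dd y=\pi,\qquad
\pv\int_\R\frac{k_\beta(y)}y\,\dd y=\pi\int_0^1(1-v)\sin(v\beta)\,\dd v=\pi\,\frac{\beta-\sin\beta}{\beta^2}.
\]
Hence $A(\psi)\to\pi m(\tau)=J\sinh2\tau$. Next,
\[
B(\psi)=\pv\int\frac{\psi\,\dd\nu}{p-u}+\psi(\tau)R .
\]
In a fixed neighborhood of $\tau$ we have $w(x)m(x)/(p-u)=-J/(\pi(x-\tau))+O(1)$. The rest of $U$ contributes $O(1/W)$ to the principal value. Using \eqref{RJ}, we obtain
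\[
B(\psi)=-\frac{JW}{\beta^2}\big(\beta-\sin\beta+(1-\cos\beta)\cot\pi d\big)+O(1).
\]
For each of the four values of $\beta$ we have $(1-\cos\beta)\cot\pi d=\sin\beta$.
\end{proof}

Since $\varphi\ge0$ on $U$, Lemmas \ref{inv} and \ref{approx} give, for every $\vt\in\CC_n$,
\begin{equation}\label{key}
c_0A(\varphi)+c_1B(\varphi)\ge-C\Omega W^3e^{\pi W/2}Z_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
Take $W=b\Omega$ with $b\in(0,1)$. Then $e^{\pi W/2}=n^{b/2}$, so the right side of \eqref{key} tends to zero almost surely. By Theorems \ref{ident} and \ref{consist}(ii), both endpoints of $\CC_n$ tend to $\theta$.

With $\vt=\overline\theta_n$ and $\beta=2\pi d$, Lemma \ref{fejer} and \eqref{key} give $\limsup Wc_1\le2\pi d\sinh2\tau$. By \eqref{c1} this says that
\[
\limsup\,(\overline\theta_n-\theta)\log n\le d\Lambda/b .
\]
With $\vt=\underline\theta_n$ and $\beta=2\pi d-2\pi$, we get in the same way $\limsup\,(\theta-\underline\theta_n)\log n\le(1-d)\Lambda/b$. Let $b\uparrow1$ along a sequence.
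\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{minimax}]
The middle inequality holds because $\hat\theta_n\in\CC_n$. For the last one, let $(\theta^*,\rho^*)\in\UU_\eps$ be the true pair, with noise measure $\nu^*$. In this proof $\tau,p,\sigma,c_0,c_1,A,B,T$ refer to that pair. By \eqref{q}, $c_0\le C$ and $|c_1|\ge c|\vt-\theta^*|$ for all $\vt\in[-1,1]$.

\emph{The case $\theta>0$.} Take $W=\Omega/2$ and $\beta=\pm2\pi$. Then $k_\beta(0)=0$, so $B(\psi)=\int\psi\,\dd\nu^*/(p-u)$. Moreover $\int\psi\,\dd\nu/|p-u|\le CW$. Replacing $\nu^*$ by $\nu$ therefore changes $B(\varphi)$ by at most $C\eps W+C$, and Lemma \ref{fejer} applies to $\nu$. If $\eps$ is small and $n$ is large, we get $A(\varphi)\le C$ and $\mp B(\varphi)\ge cW$ uniformly on $\UU_\eps$. Choosing $\beta$ with the sign of $c_1$ in \eqref{key} gives
\[
\max_{\vt\in\CC_n}|\vt-\theta^*|\,\log n\le C\big(1+\Omega^4n^{1/4}Z_n\big).
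\]
The right side has bounded expectation.

\emph{The case $\theta<0$.} Take $\varphi(x)=e^{-x^2}\cosh x\cos\Omega x$. Then
\[
\Psi_\varphi(s)=-\tfrac12\cosh^4s\,\re\Big[e^{-(s+i\pi/2)^2}\big(n^{-1/2}e^{i\Omega s}+n^{1/2}e^{-i\Omega s}\big)\Big].
\]
This has the form $\re(\psi_ne^{i\Omega s})$, where $\psi_n$ vanishes at $\lambda=0$ and $|\dd\psi_n/\dd\lambda|\le C\sqrt n$. For $\vt\in\CC_n$, \eqref{parts} and Lemma \ref{approx} give $|T(\varphi)|\le C\sqrt nZ_n$. (This is the only place where the oscillating factor in \eqref{norm} is needed.)

On $U$ we have $|\varphi|\le Ce^{-2|x|}$ and $|p-u|\ge c$. Hence
\[
|A(\varphi)|\le C,\qquad\Big|\int\varphi\,\dd\nu'\Big|\le C(M+Z_n),\qquad B(\varphi)=\varphi(i\sigma)S_{\nu^*}(-p)+O(1).
\]
Here $\varphi(i\sigma)\ge ce^{\Omega\sigma}=c/r_n(\theta^*)$. Also $|S_{\nu^*}(-p)|\ge c$ for small $\eps$, because $G(\theta)\ne0$. For large $n$, \eqref{T} now gives
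\[
\max_{\vt\in\CC_n}|\vt-\theta^*|\le Cr_n(\theta^*)(1+\sqrt nZ_n).
\]
Taking expectations completes the proof.
\end{proof}

\section{The Lower Bounds}

Write $\PP^n_{\theta,\rho}$ for the law of $(X_1,\dots,X_n)$. Let $\Delta>-p$ and let $\bar\nu$ be a noise measure. The \emph{alternative} $(\Delta,\bar\nu)$ is the following pair $(\theta',\rho')$. The coefficient $\theta'$ is the value of $a$ at $u=p+\Delta$. The covariance $\rho'$ has the noise measure $c_0\bar\nu$, with $c_0$ evaluated at $\vt=\theta'$. We define the \emph{error} of the alternative by
\[
\kappa=\sup_{z>0}\,(1+z)\Big|S_{\bar\nu}(z)-S(z)\Big(1+\frac{\Delta}{z+p}\Big)\Big| .
\]

\begin{lem}\label{TV}
For $\Delta$ in a compact subset of $(-p,\infty)$ and all $n$,
\[
d_{TV}(\PP^n_{\theta',\rho'},\PP^n_{\theta,\rho})\le C\big(|\Delta|+\kappa\sqrt n\big).
\]
If $\kappa=0$, the Kullback--Leibler divergence of the first law from the second is bounded in $n$.
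\end{lem}

\begin{proof}
Let $h'$ be the spectral density of $\rho'$, and let $\rho''$ be the covariance of $Y_t-\theta'Y_{t-1}$. Since $z+u\le(1+z)(1+u)$, we have $S(z)\ge c/(1+z)$. Hence $|h'/(hq_{\theta'})-1|\le C\kappa$. We may assume that $C\kappa\le\frac12$. The eigenvalues $y_j$ of the covariance matrix of $\rho'$ relative to that of $\rho''$ then satisfy $|y_j-1|\le C\kappa$. So the divergence of $\PP^n_{\theta',\rho'}$ from $\PP^n_{\theta',\rho''}$ equals $\frac12\sum_j(y_j-1-\log y_j)\le Cn\kappa^2$.

It remains to deal with the initial condition. Let $\mathbf Y=(Y_0,\dots,Y_n)$ have covariance matrix $\Gamma$, and put $v_t=\theta^t-\theta'^t$, so that $v_0=0$. The map $(y_t)\mapsto(y_t-\theta^ty_0)_{t\ge1}$ sends $\mathbf Y$ to a vector with law $\PP^n_{\theta,\rho}$. It sends $\mathbf Y+Y_0v$ to a vector with law $\PP^n_{\theta',\rho''}$. The transformation $\mathbf Y\mapsto\mathbf Y+Y_0v$ has determinant one, and the divergence of $\mathbf Y+Y_0v$ from $\mathbf Y$ is $\frac12\Gamma_{00}\,v^\top\Gamma^{-1}v$.

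Identify a real vector $f$ with the polynomial $f(\zeta)=\sum_tf_t\zeta^t$. Since $h\ge cz/(1+z)=c\cos^2(\lambda/2)$, we have $f^\top\Gamma f\ge c\norm{(1+\zeta)f}_{H^2}^2$, where $H^2$ is the Hardy space of the disk. By Cauchy's formula,
\[
|f^\top v|=|f(\theta)-f(\theta')|\le C|\Delta|\,\norm{(1+\zeta)f}_{H^2}.
\]
Thus $v^\top\Gamma^{-1}v\le C\Delta^2$. Both claims now follow from the data processing inequality and Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consist}(iii)]
The pair $(\vt,\rho')$ is an alternative with $\kappa=0$. The divergences are bounded, so events whose probabilities tend to zero under $(\theta,\rho)$ also have probabilities tending to zero under $(\vt,\rho')$. An estimator that tends to $\theta$ in probability under the first pair therefore does so under the second.
\end{proof}

The other alternatives rest on a consequence of \eqref{pf}. Let $\tilde\nu$ be a signed measure on $U$ such that $1/(u-p)$ is integrable. Then
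\begin{equation}\label{divide}
\int\frac{\dd\tilde\nu}{u-p}=0\qquad\Longrightarrow\qquad\frac{S_{\tilde\nu}(z)}{z+p}=S_{\tilde\nu/(p-u)}(z).
\end{equation}
In words, a zero of the noise spectrum cancels the autoregressive pole. We create such a zero by adding a rapidly oscillating density to $\nu$. The next lemma shows that this barely changes the spectral density.

\begin{lem}\label{osc}
Let $\chi(x)=C_0x^{2l}e^{-C_1x^2}\cosh x$, with $C_0,C_1>0$ and an integer $l\ge0$. For $\omega\ge1$ put
\[
E_\omega(z)=\int_0^\infty\frac{\chi(x)\cos\omega x}{z+\cosh^2x}\,\dd x .
\]
Then $(1+z)|E_\omega(z)|\le Ce^{-\pi\omega/2}$ for $z>0$. Moreover,
\[
E_\omega(-p)=O(e^{-\pi\omega/2})+\begin{cases}\pi\chi(i\sigma)e^{-\omega\sigma}/\sin2\sigma,&\theta<0,\\[2pt]
-\pi\chi(\tau)\sin(\omega\tau)/\sinh2\tau,&\theta>0,\end{cases}
\]
where the integral is a principal value if $\theta>0$.
\end{lem}

\begin{proof}
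Write $E_\omega(z)=\frac12\int_\R\chi(x)e^{i\omega x}(z+\cosh^2x)^{-1}\dd x$. For $z=\sinh^2s>0$, move the contour to $\im x=\pi$, where $z+\cosh^2x\ge1+z$. The poles $\pm s+i\pi/2$ have residues of modulus $|\chi(s+i\pi/2)|e^{-\pi\omega/2}/\sinh2s$. The function $\coth s\,|\chi(s+i\pi/2)|$ is bounded, because $\chi(i\pi/2)=0$. This proves the first claim.

For $z=-p$, move the contour to $\im x=\pi/2$, where $|\cosh^2x-p|\ge p$. If $\theta<0$, we collect the residue at $i\sigma$. If $\theta>0$, we collect half of the residues at $\pm\tau$.
\end{proof}

Under Hypothesis \ref{H2}, the change of variable $a=\tanh^2(x/2)$ gives
\begin{equation}\label{floor}
\nu(\dd x)\ge c\,\chi_0(x)\,\dd x\ \text{ on }[0,\infty),\qquad\chi_0(x)=x^{2\ell+2}e^{-x^2}\cosh x .
\end{equation}
Below, $\dd x$ denotes Lebesgue measure on $[0,\infty)$.

\begin{prop}\label{neg}
Assume Hypothesis \ref{H2} with $\theta<0$. For every small $\delta>0$ and all large $n$, there is an alternative $(\Delta_n,\nu_n)$ with $\Delta_n=\delta r_n(\theta)$, $|\nu_n-\nu|\le C\delta\nu$, and error at most $C\delta n^{-1/2}$. The constant $C$ does not depend on $\delta$.
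\end{prop}

\begin{proof}
Use Lemma \ref{osc} with $\chi=\chi_0$ and $\omega=\Omega$. The number $a_n=S(-p)/E_\Omega(-p)$ is $O(1/r_n(\theta))$, so $|\Delta_na_n|\le C\delta$. The measure $\tilde\nu=\nu-a_n\chi_0(x)\cos(\Omega x)\,\dd x$ satisfies the condition in \eqref{divide}. Put $\nu_n=\nu+\Delta_n\tilde\nu/(p-u)$. Since $|p-u|\ge c$ on $U$, \eqref{floor} gives $|\nu_n-\nu|\le C\delta\nu$. In particular $\nu_n$ is a noise measure. Finally, by \eqref{divide},
\[
S_{\nu_n}(z)-S(z)\Big(1+\frac{\Delta_n}{z+p}\Big)=-\frac{\Delta_na_nE_\Omega(z)}{z+p},
\]
and $e^{-\pi\Omega/2}=n^{-1/2}$.
\end{proof}

For $\theta>0$ we concentrate most of $\nu$ near a lattice. The coefficient can then move freely between two neighboring lattice points.

\begin{prop}\label{pos}
Assume Hypothesis \ref{H2} with $\theta>0$, and let $\beta\in(2\pi d-2\pi,2\pi d)$ be non-zero. For all large $n$ there is an alternative $(\Delta_n,\nu_n)$ with $c\nu\le\nu_n\le C\nu$ and error $o(n^{-1/2})$, whose coefficient $\theta_n$ satisfies
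\[
\theta_n-\theta\sim\frac{\beta}{2\pi}\,\frac{\Lambda}{\log n}.
\]
\end{prop}

\begin{proof}
Choose $\delta\in(0,1)$ so small that both $0$ and $\beta'=\beta/(1-\delta)$ lie in $[2\pi d-2\pi+4\delta,\,2\pi d-4\delta]$. Put
\[
\chi(x)=m(\tau)\,\frac{\cosh x}{\cosh\tau}\Big(\frac{x^2}{\tau^2}\,e^{1-x^2/\tau^2}\Big)^l .
\]
The expression in parentheses is less than one for $x\ge0$, $x\ne\tau$. As $l\to\infty$, the ratio $\chi/\chi_0$ tends to zero uniformly on $[0,\infty)$ outside any neighborhood of $\tau$. By \eqref{floor} and the continuity of $m$, we can therefore fix $l$ so that
\begin{equation}\label{dom}
(1-\delta)\chi\,\dd x\le(1-\delta/2)\,\nu .
\end{equation}
Since $\chi(\tau)=m(\tau)$ and $m$ is Lipschitz near $\tau$, we also have
\begin{equation}\label{lip}
|\nu-\chi\,\dd x|\le C|p-u|\,\nu .
\end{equation}

Let $Q(y)=1+\sum_{j\ge1}Q_j\cos jy$ be smooth, non-negative and supported in $[-\delta,\delta]+2\pi\Z$. For $\delta<y<2\pi-\delta$, its conjugate function is
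\[
\tilde Q(y)=\sum_{j\ge1}Q_j\sin jy=\frac1{2\pi}\int_{-\delta}^\delta Q(v)\cot\frac{y-v}2\,\dd v .
\]
Put $y_0=2\pi-2\pi d$. The cotangent is decreasing on $(0,\pi)$, so
\begin{equation}\label{sign}
\tilde Q(y_0-2\delta)>-\cot\pi d>\tilde Q(y_0+2\delta).
\end{equation}
For $W\ge1$ let $\tilde\nu=\nu+\chi(x)(Q(Wx)-1)\,\dd x$. By \eqref{RJ} and Lemma \ref{osc},
\begin{equation}\label{zero}
\pv\int\frac{\dd\tilde\nu}{u-p}=-J\big(\cot\pi d+\tilde Q(W\tau)\big)+O(e^{-\pi W/2}).
\end{equation}
The left side is continuous in $W$. Choose integers $j_n$ with $2\pi j_n/\tau=\Omega+\sqrt\Omega+O(1)$. By \eqref{sign}, for large $n$ there is a $W$ with $|W\tau-2\pi j_n-y_0|\le2\delta$ at which \eqref{zero} vanishes. Fix this $W$. Then
\begin{equation}\label{gap}
Q(Wx)=0\quad\text{whenever}\quad W(x-\tau)\in[2\pi d-2\pi+3\delta,\ 2\pi d-3\delta].
\end{equation}
This interval contains $[-\delta,\delta]$ and $\beta'$. By \eqref{lip} and \eqref{gap}, the integral in \eqref{zero} converges absolutely, so \eqref{divide} applies.

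Put $p'=\cosh^2(\tau+\beta'/W)$ and $\Delta_n=(1-\delta)(p'-p)$. Define
\begin{align*}
\nu_n&=\nu+(1-\delta)(\tilde\nu-\nu)+\Delta_n\frac{\tilde\nu}{p-u}\\
&=\big(\nu-(1-\delta)\chi\,\dd x\big)+\Delta_n\frac{\nu-\chi\,\dd x}{p-u}+(1-\delta)\,\frac{p'-u}{p-u}\,\chi(x)Q(Wx)\,\dd x .
\end{align*}
Consider the three terms in the second line. The first lies between $\frac\delta2\nu$ and $\nu$, by \eqref{dom}. The second is at most $C\nu/W$ in absolute value, by \eqref{lip}. The third is non-negative, since by \eqref{gap} the factor $Q(Wx)$ vanishes for $u$ between $p$ and $p'$. It is at most $C\nu$, since $|p-u|\ge c/W$ on its support. Thus $c\nu\le\nu_n\le C\nu$ for large $n$.

By \eqref{divide},
\[
S_{\nu_n}(z)-S(z)\Big(1+\frac{\Delta_n}{z+p}\Big)=\Big(1-\delta+\frac{\Delta_n}{z+p}\Big)\sum_{j\ge1}Q_jE_{jW}(z).
\]
So the error is $O(e^{-\pi W/2})$, which is $o(n^{-1/2})$ because $W-\Omega\to\infty$. Finally $\Delta_n\sim\beta\sinh(2\tau)/\Omega$, and \eqref{c1} gives the asymptotics of $\theta_n$.
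\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
Let $b<b'<1$. Apply Proposition \ref{pos} with $\beta=2\pi b'd$ and with $\beta=-2\pi b'(1-d)$, and call the resulting coefficients $\theta_n^+$ and $\theta_n^-$. By Lemma \ref{TV}, the laws of both alternatives are at total variation distance $o(1)$ from $\PP^n_{\theta,\rho}$. Honesty then gives $\PP_{\theta,\rho}(\theta_n^\pm\in\JJ_n)\ge1-\alpha-o(1)$ for each sign. For large $n$, an interval containing both points contains the interval in the statement.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{minimax}]
If $\theta<0$, take the alternative of Proposition \ref{neg}. If $\theta>0$, take that of Proposition \ref{pos} with $\beta=\pi d$, and replace it by $(\delta\Delta_n,\nu+\delta(\nu_n-\nu))$. This multiplies the error by $\delta$.

In both cases, fix $\delta$ small enough. For large $n$ we obtain a pair $(\theta_n,\rho_n)\in\UU_\eps$ with $cr_n(\theta)\le|\theta_n-\theta|\le Cr_n(\theta)$. In particular $r_n(\theta_n)\sim r_n(\theta)$. By Lemma \ref{TV}, the total variation distance between the two laws is at most $\frac12$. Every estimator therefore satisfies
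\[
\E_{\theta,\rho}|\tilde\theta_n-\theta|+\E_{\theta_n,\rho_n}|\tilde\theta_n-\theta_n|\ge\tfrac12|\theta_n-\theta|\ge cr_n(\theta).\qedhere
\]
\end{proof}

For a general noise we have no explicit alternatives. We build them from the measures that nearly fit in the norm \eqref{norm}.

\begin{proof}[Proof of Theorem \ref{every}]
Put $e_n=\sqrt{\log n/n}$. Let $\mathcal E_n$ be the set of $\vt\in[-1,1]$ for which some positive measure $\mu'$ on $\K$ satisfies
\[
\mu'(\K)\le M+1,\qquad\norm{gq_\vt-g_{\mu'}}_n\le e_n .
\]
This set is deterministic and compact, and it contains $\theta$. Let $\theta-\delta_n^-$ and $\theta+\delta_n^+$ be its smallest and largest points. Lemma \ref{approx} gives $\PP(\CC_n\subset\mathcal E_n)\to1$, and Lemma \ref{compact} gives $\delta_n^\pm\to0$. Let $\vt$ be one of these two points, with measure $\mu'$. Let $\nu'$ and $T$ be as in Lemma \ref{inv}. Note that $c_0\to1$ and $c_1\to0$.

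\emph{Step 1: localization.} The number $\tau^2$ is real and larger than $-\pi^2/4$. Put
\[
\chi(x)=(1+y)^2e^{-2y},\qquad y=\frac{x^2-\tau^2}{\tau^2+\pi^2/4}.
\]
This is a test function with a double zero at $i\pi/2$, and $\chi(\tau)=1$. On $U$ we have $0\le\chi\le1$, and $(1-\chi)/(p-u)$ is continuous and bounded. Hence the signed measure
\[
\nu''=\chi\,\nu'+(1-\chi)\Big(c_0+\frac{c_1}{p-u}\Big)\nu
\]
satisfies $\nu''\ge-C|c_1|\nu$ and $\int(1+u)^{-1/2}\dd|\nu''|<\infty$.

The formula defining $T$ in \eqref{T} involves only the values of a function on $U\cup\{\tau\}$. For $z>0$, insert $\chi/(z+u)$ into that formula and use \eqref{pf}. This gives
\begin{equation}\label{loc}
T\Big(\frac{\chi}{z+u}\Big)=S(z)\Big(c_0+\frac{c_1}{z+p}\Big)-S_{\nu''}(z).
\end{equation}

\emph{Step 2: the left side of \eqref{loc} is uniformly small.} For $z=\sinh^2s$ and $|\im x|<\pi/2$,
\[
\frac{\cosh s\cosh x}{z+u}=\frac12\Big(\frac1{\cosh(s-x)}+\frac1{\cosh(s+x)}\Big)=\int_0^\infty\frac{\cos\omega s\,\cos\omega x}{\cosh(\pi\omega/2)}\,\dd\omega .
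\]
The functions $\varphi_\omega(x)=\chi(x)\sinh^2x\,\cos(\omega x)/\cosh x$ are test functions, and
\begin{equation}\label{fourier}
\frac{(1+z)\chi}{z+u}=\chi-\frac1{\cosh s}\int_0^\infty\frac{\cos\omega s}{\cosh(\pi\omega/2)}\,\varphi_\omega\,\dd\omega .
\end{equation}
This also holds at $x=i\pi/2$, where every term vanishes.

We bound $T(\varphi_\omega)$ in two ways. First, Lemma \ref{inv} gives
\[
|T(\chi)|\le C\Omega e_n,\qquad|T(\varphi_\omega)|\le C\Omega e_n(1+\omega)^2e^{\pi\omega/2}.
\]
Second, for every test function $\varphi$, the integrals in \eqref{T} converge absolutely and are bounded by
\[
C\Big(|\varphi(\tau)|+\sup_{x\in\R}e^{2|x|}\big(|\varphi(x)|+|\varphi''(x)|\big)\Big).
\]
For real $\tau$ and $x$ near $\tau$, this uses the inequalities $|\varphi(x)-\varphi(\tau)|\le\frac12|x^2-\tau^2|\sup_\R|\varphi''|$ and $|p-u|\ge|x^2-\tau^2|$. Therefore $|T(\varphi_\omega)|\le C(1+\omega)^2e^{\omega\sigma}$.

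Since $\sigma<\pi/2$, Fubini's theorem lets us apply $T$ under the integral in \eqref{fourier}. Use the first bound for $\omega\le\log n/(\pi/2-\sigma)$ and the second for larger $\omega$. We obtain
\begin{equation}\label{small}
\sup_{z>0}\,(1+z)\Big|T\Big(\frac{\chi}{z+u}\Big)\Big|\le Cn^{-1/2}\log^{9/2}n .
\end{equation}

\emph{Step 3: conclusion.} Let $b<b'<1$, and put
\[
\Delta_n=b'c_1/c_0,\qquad\nu_n=(1-b')\nu+b'\nu''/c_0 .
\]
For large $n$ we have $\nu_n\ge\frac12(1-b')\nu$, so $\nu_n$ is a noise measure. The coefficient of the alternative $(\Delta_n,\nu_n)$ satisfies $\theta_n-\theta=(b'+o(1))(\vt-\theta)$. By \eqref{loc} and \eqref{small}, its error satisfies $\kappa\sqrt{n'}\le C(\log n)^{-1/2}$. Lemma \ref{TV} and honesty give
\[
\PP_{\theta,\rho}(\theta_n\in\JJ_{n'})\ge1-\alpha-o(1).
\]
Applying this to both choices of $\vt$ proves the theorem.
\end{proof}

\end{document}
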